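# Limits of Adaptive Sampling for Low-Rank Matrix Approximation from $2k+p$ Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a matrix $A$ can be approximated from $2k+p$ products with $A$ and $A^*$, where $0\le p\le k$. With this budget and constant probability, the randomized SVD (rSVD) returns a rank-$k$ matrix whose Frobenius error is within a factor $O(\sqrt{k/(p+1)})$ of optimal. Rathnashyam, Boullé, and Townsend proposed adaptive sampling as a way to do better. We prove that, on worst-case complex matrices with at least $4k$ rows and columns, no algorithm improves this factor by more than a constant. The algorithm may choose both the vector and the side of every product from all earlier answers. For real matrices, in dimension $O(k\log\log k)$, we obtain the same lower bound up to a factor $O((\log\log k)^2)$. This loss disappears when the budget is split equally between the two sides. The hard input is a Wishart ensemble reweighted by determinants at many scales.

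## 1 Introduction

When each product with a matrix requires a simulation or an experiment, one would like every product to contribute to the approximation. Recovering a large matrix of rank $k$ already takes $k$ products with $A$ and $k$ products with $A^*$ [10]. It is therefore natural to ask what accuracy can be guaranteed for a general matrix when the budget is only slightly above $2k$.

Rathnashyam, Boullé, and Townsend [13, Definition 1] pose a strong form of this question. Given $N$ products on each side, they ask for an error within a factor $1+\epsilon$ of the best approximation of rank $N$. Their algorithm updates the sampling covariance from the intermediate approximations. It outperforms the rSVD in their experiments and is sometimes nearly optimal.

We determine how much of this advantage can be turned into a guarantee for all matrices. Over $\mathbb C$, which is the setting of [13], it is at most a constant factor for every budget between $2k$ and $3k$.

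**Main Contributions.**

1. For complex matrices and $0\le p\le k$, the best worst-case Frobenius error ratio from $2k+p$ adaptive products is $\Theta(\sqrt{k/(p+1)})$ (Corollary 6). There is no restriction on the number of rounds or on the division of the budget between $A$ and $A^*$. For real matrices, our lower bound is smaller by a factor $O((\log\log k)^2)$.
2. For $1\le p\le k/144$, the lower bound also holds in the spectral norm, for outputs of any rank, and with probability at least $1-17e^{-p^2/8}$ (Theorem 5).
3. For an equal budget on both sides, we give a Frobenius lower bound with moderate constants over both fields (Theorem 4). In the problem of [13], with the products that form the approximation counted, the best guarantee is $1+\epsilon=\Theta(\sqrt N)$.

## 2 Background and related works

The rSVD draws a Gaussian matrix $\Omega$, computes an orthonormal basis $Q$ of the range of $A\Omega$, and forms $QQ^*A$. With $k+p$ columns and $p\ge2$, its expected squared Frobenius error is at most $1+k/(p-1)$ times that of the best rank-$k$ approximation [11]. Boullé and Townsend [5] allow correlated samples.

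Witten and Candès [16] analyze the rSVD sharply in the spectral norm. The closest result to ours is due to Epperly and Webber [8, Theorem 3.3], who find the exact worst-case Frobenius error and prove that rotation-invariant test matrices are minimax optimal. In both works, $\Omega$ is drawn independently of $A$ and the output is $QQ^*A$. We remove both restrictions, at the cost of the exact constant.

Adaptive lower bounds are known for principal component analysis [15] and for $(1+\epsilon)$-approximation [2, 3]. Zhang et al. [17] show that a $(1+\epsilon)$-optimal rank-$k$ projector in the Frobenius norm needs $\Omega(k\epsilon^{-1/3})$ products, for small $\epsilon$ and large dimension. These bounds have unspecified leading constants, so they do not control the surplus over $2k$.

Our proof uses several known ideas. Adaptive queries leave a fresh block in a Gaussian or Wishart matrix [7, 15], and anti-concentration of this block gives lower bounds for matrix approximation [1]. Wishart laws reweighted by shifted determinants are the chiral ensembles with masses of mathematical physics [14]. We also use loop equations [12] and Bargmann's pointwise inequality [4]. What we add is a choice of shifts, and a splitting of the resulting density, that make one distribution hard for every division of the budget.

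## 3 Adaptive Sampling

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, with $\beta=1$ for $\mathbb R$ and $\beta=2$ for $\mathbb C$.

**Definition 1.** *An adaptive algorithm with budget $T$ makes at most $T$ queries to $A\in\mathbb F^{m\times n}$. A right query returns $Ax$ and a left query returns $A^*y$. The side and vector of each query, and the output $\widehat A\in\mathbb F^{m\times n}$, are measurable functions of the earlier answers and an independent random seed.*

This includes Krylov methods and every rule for updating a sampling covariance. The output approximates the matrix itself, so a method that returns $QQ^*A$ pays for the products in $Q^*A$. In particular, Algorithm 1 of [13] with $N$ samples makes $N$ queries on each side.

### 3.1 Algorithm for the hard input

Put $\alpha=10/9$. Over $\mathbb C$, let $\kappa=1$. Over $\mathbb R$, let $\kappa$ be the least positive integer with
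$$\kappa\ge4+\log_\alpha\log_2(2+4\kappa k),$$
so that $\kappa=O(\log\log k)$. For a positive function $w$, let $\mathcal P_w$ be the law on $(0,\infty)^r$ with density proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^r\lambda_i^{\beta/2-1}\big(e^{-\lambda_i}w(\lambda_i)\big)^{\beta/2}.\tag{1}$$

**Algorithm 1** (Drawing the hard input)

**input:** integers $1\le p\le k/144$ and $m,n\ge4\kappa k$

1. Set $r=k+p$ and $L=2\kappa r$.
2. For $l=1,\dots,L$, let $\rho_l$ be the least number $2^{\alpha^j}$, $j=1,2,\dots$, that is at least $(2+l/p)^\alpha$. Define the shift $\mu_l=(36p\rho_l)^2/r$.
3. Draw $\lambda\sim\mathcal P_w$, where $w(\lambda)=\lambda^{p+1}\prod_{l=1}^L(\lambda+\mu_l)$.
4. Independently draw uniformly distributed $U\in\mathbb F^{m\times r}$ and $V\in\mathbb F^{n\times r}$ with orthonormal columns.

**return:** $A=U\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_r})V^*$

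**The shifts in Algorithm 1.** The shifts are nondecreasing. We have $(2+l/p)^\alpha\le\rho_l\le(2+l/p)^{\alpha^2}$, $\alpha^2\le5/4$, and $\int_0^\infty(2+x/p)^{-\alpha}dx\le9p$. Hence
$$l\le\sqrt{r\mu_l}\le36p(2+l/p)^{5/4},\qquad\sum_{l=1}^L\sqrt{r/\mu_l}\le\frac r4.\tag{2}$$
The exponents $j$ that occur are at most $2+\log_\alpha\log_2(2+L)$, and $L\le4\kappa k$. Over $\mathbb R$, the list $0,\mu_1,\dots,\mu_L$ therefore has at most $\kappa-1$ distinct values. This is the only purpose of the rounding in step 2.

## 4 Theoretical Analysis

We first record the upper bound, then state the lower bounds and their consequences. Proofs are in Appendix A, and the probability lemmas they use are in Appendix B.

### 4.1 Notation

We write $\mathbb O_{n,k}$ for the $n\times k$ matrices over $\mathbb F$ with orthonormal columns, and $A_k$ for a best rank-$k$ approximation of $A$. Singular values $\sigma_i$ are in decreasing order, and eigenvalues $\lambda_i$ are in increasing order whenever the order matters. A Gaussian matrix has density proportional to $e^{-\beta\|G\|_{\mathrm F}^2/2}$, so its entries have variance one. The letters $c,C$ denote positive absolute constants.

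For $y>0$, define
$$h(y)=\sum_{i=1}^r\frac{y^2}{y^2+r\lambda_i},\qquad D(y)=\sum_{i=1}^r\log\Big(1+\frac{y^2}{r\lambda_i}\Big).$$
Both are smoothed counts of the singular values $\sqrt{\lambda_i}$ below $y/\sqrt r$.

### 4.2 Linear Algebra

**Lemma 2.** *Let $B$ be positive definite with eigenvalues $\lambda_1\le\dots\le\lambda_r$, and let $B'$ be its compression to a subspace of dimension $r-a$. If $\psi\ge1$ is nonincreasing, then*
$$\det\psi(B')\le\det\psi(B)\le\det\psi(B')\prod_{i=1}^a\psi(\lambda_i).$$

This follows at once from Cauchy's interlacing inequalities $\lambda_i\le\lambda_i(B')\le\lambda_{i+a}$. An empty determinant equals one.

### 4.3 Randomized SVD

The following is the standard analysis [6, 11], in a form that allows zero oversampling.

**Proposition 3.** *Let $p\ge0$, let $\Omega$ be Gaussian with $k+\lfloor p/2\rfloor$ columns, and let $Q$ be an orthonormal basis of the range of $A\Omega$. Forming $Q(Q^*A)_k$ takes at most $2k+p$ queries, and with probability at least $2/3$,*
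$$\|A-Q(Q^*A)_k\|_{\mathrm F}^2\le\Big(1+\frac{Ck}{p+1}\Big)\|A-A_k\|_{\mathrm F}^2.$$

### 4.4 Lower Bounds for General Adaptive Sampling

We begin with the same budget on both sides, as in [13].

**Theorem 4.** *Let $k\ge1$ and $p\ge0$, and let $A$ be a real or complex square Gaussian matrix of order $k+3p+1$. Every adaptive algorithm with at most $k+p$ queries on each side satisfies*
$$\mathbf E\|A-\widehat A\|_{\mathrm F}^2\ge R\,\mathbf E\|A-A_k\|_{\mathrm F}^2,\qquad R=\frac{(2p+1)^2(k+6p+2)}{2(3p+1)^3}\ge\frac{2k}{27p+9}.$$
*Moreover, for $0<\eta<1/2$, with probability at least $1-2\eta$ we have $\|A-\widehat A\|_{\mathrm F}^2\ge(\eta^3R/e)\|A-A_k\|_{\mathrm F}^2$.*

Thus, for an equal split and $1\ll p\ll k$, adaptivity can reduce the worst-case mean squared error ratio of the rSVD by a factor of at most $13.5+o(1)$.

This input is useless when only the total budget is fixed. For small $p$, it can be read in full with fewer than $2k$ right queries. In general, an algorithm may give up queries on one side to gain queries on the other, and it may decide how many as it runs. Our main theorem covers all such strategies.

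**Theorem 5.** *Let $1\le p\le k/144$ and $m,n\ge4\kappa k$, and draw $A\in\mathbb F^{m\times n}$ by Algorithm 1. For every adaptive algorithm with budget $2k+p$, with probability at least $1-17e^{-p^2/8}$,*
$$\|A-\widehat A\|_\xi\ge\frac{c}{\kappa^2}\sqrt{\frac kp}\;\|A-A_k\|_\xi\qquad\text{for both }\xi\in\{2,\mathrm F\}.$$
*Here $\kappa=1$ over $\mathbb C$ and $\kappa=O(\log\log k)$ over $\mathbb R$.*

The proof gives $c=4\times10^{-10}$, which we have not tried to improve.

Let $\gamma_{\mathbb F}(k,T)$ be the infimum of the numbers $\gamma$ with the following property. For all $m,n$, some algorithm with budget $T$ returns a matrix of rank at most $k$ and, on each $A\in\mathbb F^{m\times n}$, achieves $\|A-\widehat A\|_{\mathrm F}\le\gamma\|A-A_k\|_{\mathrm F}$ with probability at least $2/3$.

**Corollary 6.** *For $k\ge1$ and $0\le p\le k$,*
$$\frac c{\kappa^2}\sqrt{\frac k{p+1}}\le\gamma_{\mathbb F}(k,2k+p)\le C\sqrt{\frac k{p+1}}.$$
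*The lower bound already holds for any fixed $m,n\ge4\kappa k$. Over $\mathbb C$, for $2\le\gamma\le c\sqrt k$, the least budget that guarantees the ratio $\gamma$ is $2k+\Theta(k/\gamma^2)$.*

The main step is the following estimate, in which $a$ measures how unequal the split is.

**Proposition 7.** *Draw $A$ by Algorithm 1, and let $a$ be an integer with $p/2\le a\le r$. Put $c_1=e^{-8}6^{-13}$. Every adaptive algorithm with at most $r-a$ left queries and at most $r+a$ right queries satisfies*
$$\mathbf{Pr}\Big\{D(a)\le3a\ \text{ and }\ \sum_{i=1}^a\sigma_i^2(A-\widehat A)\le c_1\kappa^{-4}ap\Big\}\le e^{-a^2/2}.$$

To prove it, we reveal the range of $A$ and a space of dimension $r+q$ containing its row space, where $q=2\kappa a$. What remains is an $r\times(r+q)$ matrix $M$, which is too wide to be read in full. Its density contains the singular factor $\det(MM^*)^{-\beta q/2}$, which could make the unqueried block predictable.

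We pair this factor with the first $q$ shifts. By interlacing, the effect of the paired factors is controlled by only $a$ eigenvalues. The remaining shifts cannot concentrate the block. Over $\mathbb C$ this follows from Bargmann's inequality, and over $\mathbb R$ from a mixture representation. Finally, the second bound in (2) ensures that $A$ still has $p$ singular values of size $O(p/\sqrt k)$.

### 4.5 Consequences for Covariance Updates

**Matching the rank to the number of samples.** Take $k=N$ and $p=0$ in Theorem 4. Any method that forms its approximation from $N$ products on each side has worst-case ratio $\Omega(\sqrt N)$, over either field. Proposition 3 attains this order. The best guarantee in [13, Definition 1], when the left products are used to form $Q^*A$, is therefore $1+\epsilon=\Theta(\sqrt N)$.

**The spectral norm.** Corollary 23 of [13] states a spectral ratio $1+O(\sqrt{(k+p)\log n}/p)$ for the rSVD with oversampling $p$, at a fixed failure probability. For $m=n=4k$ and $p=\lceil\sqrt k\rceil$, this is $O(\sqrt{\log k})$. Theorem 5 gives $\Omega(k^{1/4})$ at the same budget. The stated bound therefore fails, and no other algorithm can attain it. The error lies in the spectral case of [13, Proposition 20], which with identity factors would give $\|G\|_2=O(\sqrt{\log n})$ for an $n\times n$ Gaussian matrix.

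## 5 Conclusions

For complex matrices and budgets between $2k$ and $3k$, the rSVD has the optimal worst-case Frobenius error ratio, up to a constant, among all adaptive algorithms. This is consistent with the gains observed in [13], but a guarantee of better order must use assumptions on the input.

We have not determined the sharp constant, or whether the factor $\kappa^2$ can be removed for real matrices. Our bounds also do not address algorithms that return only a basis $Q$ and never form $Q^*A$.

## A Proofs

### A.1 Distribution of the singular values

Call a positive $C^1$ function $w$ on $(0,\infty)$ *admissible* if $v(\lambda)=\lambda w'(\lambda)/w(\lambda)$ is bounded and at least $1$.

**Lemma 8.** *Let $w$ be admissible, $\lambda\sim\mathcal P_w$, $y>0$, and $x=y^2/r$. Then*
$$y^2-\mathbf E\sum_i\frac{x\,(x+v(\lambda_i))}{\lambda_i+x}\le\mathbf E\,h(y)^2\le y^2.$$
*In particular, $\mathbf E\,h(y)\le y$ and $\mathbf E\sum_i(\lambda_i+x)^{-1}\le\sqrt{r/x}$.*

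**Proof.** Put $\phi(\lambda)=\lambda/(\lambda+x)$, write $h=h(y)$, and let $\pi$ be the density (1). We integrate $\sum_i\partial_i(\phi(\lambda_i)\pi)$. The density is locally Lipschitz, and $\phi(\lambda_i)\pi$ vanishes as $\lambda_i$ tends to $0$ or $\infty$. Therefore
$$0=\mathbf E\Big[\sum_i\phi'(\lambda_i)+\beta\sum_{i<j}\frac{\phi(\lambda_i)-\phi(\lambda_j)}{\lambda_i-\lambda_j}+\sum_i\frac{\beta/2-1+\beta v(\lambda_i)/2}{\lambda_i+x}-\frac\beta2\sum_i\phi(\lambda_i)\Big].$$
The divided difference equals $x/((\lambda_i+x)(\lambda_j+x))$, so the second term is $\frac\beta2\big(h^2/x-\sum_i\phi'(\lambda_i)\big)$. Also $\sum_i\phi(\lambda_i)=r-h$. Multiplying by $2x/\beta$ gives
$$\mathbf E\,h^2=y^2-\mathbf E\sum_i\frac x{\lambda_i+x}\Big(x+v(\lambda_i)-\Big(\frac2\beta-1\Big)\phi(\lambda_i)\Big).$$
Both bounds follow because $0\le(2/\beta-1)\phi\le1\le v$. The last assertions follow from Cauchy–Schwarz and $h=x\sum_i(\lambda_i+x)^{-1}$. ∎

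**Lemma 9.** *The matrix drawn by Algorithm 1 satisfies:*

*(a) $\mathbf{Pr}\{D(y)>3y\}\le e^{-py/2}$ for every $y>0$;*

*(b) $\mathbf{Pr}\{\sigma_{k+1}(A)>243p/\sqrt r\}\le5e^{-p^2}$.*

**Proof.** (a) Let $H(x)=\mathbf E\prod_i(1+x/\lambda_i)^{\beta p/2}$. This is the ratio of the normalizing constants in (1) for the admissible weights
$$w_x(\lambda)=\lambda(\lambda+x)^p\prod_l(\lambda+\mu_l)\quad\text{and}\quad w_0=w.$$
It is continuous on $[0,\infty)$ with $H(0)=1$. For $x>0$, Lemma 8 applied to $w_x$ gives
$$\frac{H'(x)}{H(x)}=\frac{\beta p}2\,\mathbf E_{\mathcal P_{w_x}}\sum_i\frac1{\lambda_i+x}\le\frac{\beta p}2\sqrt{\frac rx}.$$
Integrating, $\mathbf E\,e^{\beta pD(y)/2}=H(y^2/r)\le e^{\beta py}$. Markov's inequality proves (a).

(b) Set $y=18p\le r/8$, $x=y^2/r$, $h=h(y)$, and $\theta=\beta p/2$. Reweighting $\mathcal P_w$ by $e^{-\theta h}$ gives $\mathcal P_{\tilde w}$, where $\tilde w(\lambda)=w(\lambda)e^{-px/(\lambda+x)}$. This weight is admissible, since
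$$\tilde v(\lambda)=p+1+\frac{px\lambda}{(\lambda+x)^2}+\sum_l\frac\lambda{\lambda+\mu_l}\le\frac{9p}4+\sum_l\frac\lambda{\lambda+\mu_l}.$$
We apply Lemma 8 to $\tilde w$, at $x$ and at each $\mu_l$, and use $\frac x{\lambda+x}\cdot\frac\lambda{\lambda+\mu_l}\le\frac x{\lambda+\mu_l}$. With (2), this yields
$$\mathbf E_{\mathcal P_{\tilde w}}h^2\ge y^2-xy-\frac{9p}4y-x\sum_l\sqrt{r/\mu_l}\ge y^2\Big(1-\frac18-\frac18-\frac14\Big)=\frac{y^2}2.$$
Under the original law, this says $\mathbf E[e^{-\theta h}(h^2-y^2/2)]\ge0$. The integrand is positive only when $h>y/\sqrt2$. Hence
$$\frac{y^2}4e^{-\theta y/2}\,\mathbf{Pr}\{h\le y/2\}\le e^{-\theta y/\sqrt2}\,\mathbf E\,h^2\le e^{-\theta y/\sqrt2}y^2.$$
Since $\theta y\ge9p^2$, we obtain $\mathbf{Pr}\{h\le9p\}\le4e^{-p^2}$.

Put $u=243p$, and note that $\sigma_{k+1}^2(A)=\lambda_p$. If $r\lambda_i>u^2$, then
$$\frac{y^2}{y^2+r\lambda_i}\le\frac{2y^2}{u^2}\cdot\frac{u^2}{u^2+r\lambda_i}\le\frac{2y^2}{u^2}\log\Big(1+\frac{u^2}{r\lambda_i}\Big).$$
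So $r\lambda_p>u^2$ and $D(u)\le3u$ together imply $h\le p+6y^2/u=9p$. By (a), the probability in (b) is at most $4e^{-p^2}+e^{-pu/2}\le5e^{-p^2}$. ∎

### A.2 Proof of Proposition 3

If $\min(m,n)\le k$, the output is exact almost surely. Otherwise, let $V_k$ contain the leading $k$ right singular vectors of $A$, and put $\Omega_1=V_k^*\Omega$ and $E=A-A_k$. The matrix $Q(Q^*A)_k$ is the best rank-$k$ approximation with columns in the range of $Q$. Comparison with $A\Omega\Omega_1^+V_k^*$ gives the bound of [6, Lemma 3.2],
$$\|A-Q(Q^*A)_k\|_{\mathrm F}^2\le\|E\|_{\mathrm F}^2+\|E\Omega\Omega_1^+\|_{\mathrm F}^2.$$
Given $\Omega_1$, the last term has mean $\|E\|_{\mathrm F}^2\operatorname{Tr}S$, where $S=(\Omega_1\Omega_1^*)^{-1}$.

Let $j=\lfloor p/2\rfloor+1$, and let $g\in\mathbb F^k$ and $z\in\mathbb F^j$ be further independent Gaussian vectors. The number $1/S_{11}$ is the squared distance from one row of $\Omega_1$ to the span of the others. By rotation invariance, $g^*Sg$ therefore has the law of $\|g\|^2/\|z\|^2$. Concavity of $t^{1/4}$ and convexity of $t^{-1/4}$ give
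$$\mathbf E|g_1|^{1/2}\;\mathbf E(\operatorname{Tr}S)^{1/4}\le\mathbf E(g^*Sg)^{1/4}\le(k/j)^{1/4}\,\mathbf E|z_1|^{-1/2}.$$
The last expectation is finite and $j\ge(p+1)/2$. Two applications of Markov's inequality finish the proof. ∎

### A.3 Proof of Theorem 4

Condition on the seed. By Lemma 10, there is a square block $Z=Y^*AX$ of order $2p+1$ that is Gaussian given the transcript. The matrix $\widehat Z=Y^*\widehat AX$ is determined by the transcript. Put $d=(2p+1)^2$. Since $\|A-\widehat A\|_{\mathrm F}\ge\|Z-\widehat Z\|_{\mathrm F}$, we have
$$\mathbf E\|A-\widehat A\|_{\mathrm F}^2\ge d,\qquad\mathbf{Pr}\{\|A-\widehat A\|_{\mathrm F}^2\le\eta^2d/e\}\le\eta,\tag{3}$$
where the second bound uses Lemma 11.

Put $t=3p+1$. Let $G_1$ be the first $k$ rows of $A$, let $G_2$ be the last $t$ rows, and set $S=G_2G_1^+$. The matrix $W^*=(I+SS^*)^{-1/2}[-S\ \ I]$ has $t$ orthonormal rows, so $(I-WW^*)A$ has rank at most $k$. Thus
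$$\|A-A_k\|_{\mathrm F}\le\|W^*A\|_{\mathrm F}=\|(I+SS^*)^{-1/2}G_2(I-G_1^+G_1)\|_{\mathrm F}.$$
The restriction of $G_2$ to $\ker G_1$ is a $t\times t$ Gaussian matrix independent of $S$. The expected square of the right side is therefore $t\,\mathbf E\operatorname{Tr}(I+SS^*)^{-1}$.

Write $S=\Gamma(G_1G_1^*)^{-1/2}$, where $\Gamma$ is a $t\times k$ Gaussian matrix independent of $G_1$. Then
$$(I+SS^*)^{-1}=I-\Gamma(G_1G_1^*+\Gamma^*\Gamma)^{-1}\Gamma^*.$$
The diagonal entries of the subtracted matrix are leverage scores of the $(k+2t)\times k$ Gaussian matrix obtained by stacking $G_1^*$ and $\Gamma$. By symmetry, each has mean $k/(k+2t)$. Hence
$$\mathbf E\|A-A_k\|_{\mathrm F}^2\le\frac{2t^3}{k+2t}=\frac dR.$$
Together with (3) and Markov's inequality, this proves both claims. The lower bound on $R$ uses $2p+1\ge2t/3$. ∎

### A.4 Proof of Proposition 7

Set
$$q=2\kappa a,\qquad b=(2\kappa-1)a,\qquad d=\kappa a^2=aq/2.$$
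Then $q\le L$ and $r+q\le3\kappa r\le n$.

**Step 1: reduction to a matrix with a density.** For an $r\times(r+q)$ Gaussian matrix $G$, the eigenvalues of $GG^*$ have the law (1) with weight $\lambda^q$ [9, Chapter 3]. Let $M\in\mathbb F^{r\times(r+q)}$ have density proportional to $e^{-\beta\|M\|_{\mathrm F}^2/2}\,\Phi\,\Psi$, where $B=MM^*$ and
$$\Phi=\Big(\det(B)^{p+1}\prod_{l>q}\det(B+\mu_lI)\Big)^{\beta/2},\qquad\Psi=\prod_{l\le q}\det(I+\mu_lB^{-1})^{\beta/2}.$$
Since $\Phi\Psi=\prod_i(w(\lambda_i)\lambda_i^{-q})^{\beta/2}$, the eigenvalues of $B$ have law $\mathcal P_w$.

Let $U'\in\mathbb O_{m,r}$ and $V'\in\mathbb O_{n,r+q}$ be uniform, with $U',V',M$ independent. The matrix $U'MV'^*$ has the same singular value law as $A$ and is invariant under rotations on both sides. We may therefore take $A=U'MV'^*$.

Condition on $U'$, $V'$, and the seed. Each query to $A$ can now be answered by one query to $M$ on the same side. Since $r+a=(r+q)-b$, Lemma 10 gives
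$$M=M_0+YZX^*,\qquad Z\in\mathbb F^{a\times b},$$
where $M_0,Y,X$ are determined by the transcript. Fix the transcript, and let $\pi_\Phi$ be the law with density proportional to $e^{-\beta\|Z\|_{\mathrm F}^2/2}\Phi$. The conditional law of $Z$ is
$$\frac{\Psi\,d\pi_\Phi}{\int\Psi\,d\pi_\Phi}.\tag{4}$$

**Step 2: the paired shifts.** We have $\Psi=\det\psi(B)$ for the nonincreasing function $\psi(\lambda)=\prod_{l\le q}(1+\mu_l/\lambda)^{\beta/2}\ge1$. The compression $B'$ of $B$ to the orthogonal complement of the range of $Y$ does not depend on $Z$. Put $\Psi_0=\det\psi(B')$. By Lemma 2, for almost every $Z$,
$$\Psi_0\le\Psi\le\Psi_0\prod_{i\le a}\psi(\lambda_i).\tag{5}$$

Let $x=a^2/r$ and $\Lambda=e^3\mu_q/x$. By (2), $\mu_q\ge x$. On the event $D(a)\le3a$, every $l\le q$ satisfies
$$\prod_{i\le a}\Big(1+\frac{\mu_l}{\lambda_i}\Big)\le\Big(\frac{\mu_q}x\Big)^a\prod_{i\le a}\Big(1+\frac x{\lambda_i}\Big)\le\Lambda^a.$$
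By (5), on this event the density of (4) with respect to $\pi_\Phi$ is at most $\Lambda^{\beta aq/2}=\Lambda^{\beta d}$.

**Step 3: the remaining shifts.** The matrix $\widehat Z=Y^*U'^*\widehat AV'X$ is fixed by the conditioning. Lemma 12 applies to $\pi_\Phi$, by the count of distinct shifts in Section 3.1. With $\delta=(e\Lambda)^{-2}$, we obtain
$$\mathbf{Pr}\{D(a)\le3a,\ \|Z-\widehat Z\|_{\mathrm F}^2\le\delta d\}\le\Lambda^{\beta d}(e\delta)^{\beta d/2}=e^{-\beta d/2}\le e^{-a^2/2}.\tag{6}$$

Since $a\ge p/2$, we have $2+q/p\le6\kappa a/p$. Thus (2) gives
$$\Lambda^2=\frac{e^6(r\mu_q)^2}{a^4}\le e^6\,6^{13}\kappa^5\frac ap,\qquad\text{so that}\qquad\delta d\ge c_1\kappa^{-4}ap.$$
Finally, $Z-\widehat Z$ is a compression of $A-\widehat A$ with $a$ rows, so $\|Z-\widehat Z\|_{\mathrm F}^2\le\sum_{i\le a}\sigma_i^2(A-\widehat A)$. Averaging (6) over the conditioning proves the proposition. ∎

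### A.5 Proof of Theorem 5

For each integer $a\in[p/2,r]$, truncate the algorithm so that it stops and returns zero before exceeding $r-a$ left or $r+a$ right queries. Proposition 7 applies to each truncation. It also applies to the truncations with left and right exchanged, because $A^*$ has the law given by Algorithm 1 with $m$ and $n$ exchanged.

We exclude the events in Proposition 7 for all these truncations, the events $D(a)>3a$, and the event in Lemma 9(b). Their total probability is at most
$$2\sum_{a\ge p/2}e^{-a^2/2}+\sum_{a\ge p/2}e^{-pa/2}+5e^{-p^2}\le\Big(\frac2{1-e^{-1/4}}+\frac1{1-e^{-1/2}}+5\Big)e^{-p^2/8}\le17e^{-p^2/8}.$$

Consider any remaining run, and write $r-a$ for the number of queries on the less used side. Then $r-a\le k+p/2$, so $p/2\le a\le r$. The other side receives at most $2k+p-(r-a)=k+a\le r+a$ queries. The run therefore agrees with one of the truncations, and
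$$\sum_{i\le a}\sigma_i^2(A-\widehat A)>c_1\kappa^{-4}ap.$$
It follows that
$$\|A-\widehat A\|_2^2\ge c_1\kappa^{-4}p,\qquad\|A-\widehat A\|_{\mathrm F}^2\ge\tfrac12c_1\kappa^{-4}p^2.$$
Since $A$ has rank $k+p$, we also have
$$\|A-A_k\|_2^2\le243^2p^2/r,\qquad\|A-A_k\|_{\mathrm F}^2\le243^2p^3/r.$$
This proves the theorem with $c=\sqrt{c_1/2}/243>4\times10^{-10}$. ∎

### A.6 Proof of Corollary 6

The upper bound is Proposition 3. For the lower bound, put $p'=\max(p,8)\le8(p+1)$. If $p'\le k/144$, apply Theorem 5 with $p'$. Any ratio below $c\kappa^{-2}\sqrt{k/p'}$ is achieved with probability at most $17e^{-8}<2/3$ on the random input, and hence also on some fixed input. If $p'>k/144$, then $k/(p+1)\le1152$. The claim then follows after decreasing $c$, because an output of rank at most $k$ has ratio at least one.

For the last assertion, Proposition 3 shows that a surplus $p=\lfloor Ck/(\gamma^2-1)\rfloor$ suffices. Conversely, a budget of at most $2k+p$, with $0\le p\le k$, requires $p+1\ge c^2k/\gamma^2$. When $\gamma\le c\sqrt{k/2}$, this forces $p\ge c^2k/(2\gamma^2)$. ∎

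## B Probability Theory

The first lemma is the usual Gaussian conditioning argument (compare [7, 15]), followed by a change of measure.

**Lemma 10.** *Let $M\in\mathbb F^{r\times s}$ have density $f$ with respect to the Gaussian law. Suppose a deterministic algorithm makes at most $r-a$ left and $s-b$ right queries, where $a,b\ge1$. One can append queries so that the transcript determines $Y\in\mathbb O_{r,a}$, $X\in\mathbb O_{s,b}$, and $M_0=M-YZX^*$, where $Z=Y^*MX$. Given this transcript, $Z$ has density proportional to*
$$e^{-\beta\|Z\|_{\mathrm F}^2/2}f(M_0+YZX^*).$$

**Proof.** Orthonormalize each query against the earlier queries on its side, and skip redundant ones. Append queries until there are exactly $r-a$ on the left and $s-b$ on the right. At each stage, choose measurably orthonormal bases $Y,X$ of the orthogonal complements of the two query spaces. The transcript determines
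$$M_0=(I-YY^*)M+YY^*M(I-XX^*).$$

Suppose first that $f=1$. We claim that $Z$ is Gaussian given the transcript at every stage. This holds initially. A new right query has the form $Xu$ for a known unit vector $u$, and its answer reveals exactly $Zu$. The restriction of $Z$ to $u^\perp$ is Gaussian and independent of $Zu$. Left queries are symmetric, so the claim follows by induction.

For general $f$, the matrix $M$ and the pair consisting of the transcript and $Z$ determine each other. The joint law of the pair is therefore its law for $f=1$ multiplied by $f(M_0+YZX^*)$. Conditioning on the transcript gives the result. ∎

**Lemma 11.** *Suppose $z\in\mathbb F^d$ has density at most $(\beta/(2\pi))^{\beta d/2}$, the maximum of the Gaussian density. Then, for every $z_0$ and $\delta>0$,*
$$\mathbf{Pr}\{\|z-z_0\|^2\le\delta d\}\le(e\delta)^{\beta d/2}.$$

**Proof.** Since $\Gamma(t+1)\ge(t/e)^t$, a ball of radius $\sqrt{\delta d}$ in $\mathbb R^{\beta d}$ has volume at most $(2\pi e\delta/\beta)^{\beta d/2}$. ∎

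The last lemma shows that such an estimate survives reweighting by determinants, however many factors there are.

**Lemma 12.** *Let $b=(2\kappa-1)a$ and $d=\kappa a^2$. Fix $M_0\in\mathbb F^{r\times s}$, $Y\in\mathbb O_{r,a}$, and $X\in\mathbb O_{s,b}$, and put $M=M_0+YZX^*$. For finitely many $\nu_l\ge0$, let*
$$\Phi(Z)=\prod_l\det(MM^*+\nu_lI)^{\beta/2},$$
*and assume $\Phi\not\equiv0$. Over $\mathbb R$, assume also that the $\nu_l$ take at most $\kappa-1$ distinct values. If $Z$ has density proportional to $e^{-\beta\|Z\|_{\mathrm F}^2/2}\Phi(Z)$, then for every $Z_0$ and $\delta>0$,*
$$\mathbf{Pr}\{\|Z-Z_0\|_{\mathrm F}^2\le\delta d\}\le(e\delta)^{\beta d/2}.$$

**Proof.** Let $N_\nu=[M\ \ \sqrt\nu I]$, so that $MM^*+\nu I=N_\nu N_\nu^*$.

*Complex case.* Here $\kappa=1$, and we identify $Z$ with $z\in\mathbb C^d$. By the Cauchy–Binet formula, $\Phi$ is a finite sum of terms $|P(z)|^2$ with $P$ a holomorphic polynomial. The mean value property for the entire function $u\mapsto P(z+u)e^{-z^*u}$ gives
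$$P(z)=\pi^{-d}\int P(z+u)e^{-z^*u}e^{-\|u\|^2}du.$$
Cauchy–Schwarz and a translation yield Bargmann's inequality,
$$e^{-\|z\|^2}|P(z)|^2\le\pi^{-d}\int e^{-\|u\|^2}|P(u)|^2du.$$
Summing over $P$ shows that the normalized density of $Z$ is at most $\pi^{-d}$. Now apply Lemma 11.

*Real case.* Choose $Y_\perp$ so that $[Y_\perp\ Y]$ is orthogonal. For each distinct value $\nu$, the matrix $Y_\perp^*N_\nu$ does not depend on $Z$. It has full row rank because $\Phi\not\equiv0$. Let the columns of $K_\nu$ be an orthonormal basis of its kernel. Taking a Schur complement gives
$$\det(N_\nu N_\nu^*)=c_\nu\det(C_\nu C_\nu^*),\qquad C_\nu=Y^*N_\nu K_\nu=C_\nu^0+ZE_\nu,$$
where $c_\nu>0$, $C_\nu^0$, and $E_\nu$ do not depend on $Z$.

Let $\ell_\nu$ be the multiplicity of $\nu$, and let the $\Theta_\nu$ be independent Gaussian matrices with $a$ columns. The matrix $C_\nu\Theta_\nu$ has the law of $(C_\nu C_\nu^*)^{1/2}$ times an $a\times a$ Gaussian matrix. Hence
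$$\Phi(Z)\ \propto\ \mathbf E_\Theta\prod_\nu\big|\det(C_\nu^0\Theta_\nu+ZE_\nu\Theta_\nu)\big|^{\ell_\nu}.$$
The law of $Z$ is thus a mixture, over $\Theta$, of Gaussian laws reweighted by the product inside this expectation.

Fix $\Theta$. The matrices $E_\nu\Theta_\nu$ have at most $(\kappa-1)a$ columns in total, so some $W\in\mathbb O_{b,\kappa a}$ is orthogonal to all of them. The product depends only on $Z(I-WW^*)$. In this component of the mixture, $ZW$ is therefore exactly Gaussian, with $\kappa a^2=d$ entries. Since $\|Z-Z_0\|_{\mathrm F}\ge\|ZW-Z_0W\|_{\mathrm F}$, Lemma 11 gives the bound for each component, and hence for the mixture. ∎
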